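# Local Causal Discovery with a Constant Expected Number of Markov Blanket Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of telling the direct causes of a target variable from its direct effects. The Causal Markov Blanket (CMB) algorithm of Gao and Ji, like later blanket-based methods, runs Markov blanket discovery once per visited node and may visit all $n$ nodes. We propose Peeled Markov Blanket (PMB) discovery, which hides the unresolved variables and recomputes the blanket of the same target. Under the same assumptions as CMB, it is sound and complete on every network. For every skeleton and every target, its expected number of blanket calls over a uniformly random causal order is bounded by an absolute constant. This number has an exponential tail that depends on neither $n$ nor the degrees. In contrast, any complete algorithm that explores only through full-data blankets needs $\lfloor n/2\rfloor-1$ calls on some skeleton, in every order. When blankets have at most $b$ nodes, PMB uses $O(n+b^82^b)$ independence tests in expectation, and $\Omega(n+b^22^b)$ are necessary.

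## 1 Introduction

Causal discovery infers cause and effect relations from data. Global algorithms such as P-C [1] recover the complete partially directed acyclic graph (CPDAG) of a whole network. They find its skeleton and V-structures and then apply Meek's rules [2]. Local-to-global algorithms [3, 4] first compute the Markov blanket (MB) of every node to narrow this search. Both families pay for the entire network even when a single variable is of interest.

Local algorithms start at the target and move outward. Early examples are PCD-by-PCD [5] and MB-by-MB [6]. Gao and Ji [7] proposed CMB, and their main result (Theorems 2 and 3 there) states that it identifies the same direct causes and effects as global methods. Such guarantees have since been extended to latent variables [8], selection bias [9] and cycles [10].

These guarantees leave open whether local discovery is actually cheap. Gao and Ji estimate a saving of $n/l$, where $l$ is the number of blankets computed. They observe averages of $l$ between 2 and 3, but prove no bound on it. The most recent analysis [10] gives a cost of $O(l(n+L(b)))$, where $L(b)$ is the cost of learning within one blanket, and again $l$ can be $n$. Average-case results on unoriented edges are known for Erdős–Rényi skeletons of constant density with a random causal order [11]. Random orders also make greedy graph algorithms local [12, 13], with bounds that grow with the degree.

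We keep the guarantee of [7] and add bounds on its cost:

- On every network, PMB needs at most $\rho+4$ calls, where $\rho$ is the radius of the region that decides the target's edges (Theorem 1).
- On every skeleton with a random causal order, it needs $O(1)$ calls and $O(n+b^82^b)$ tests in expectation (Theorem 2).
- No algorithm of the earlier type attains this number of calls, and no algorithm improves the test bound by more than a factor $O(b^6)$ in its second term (Theorem 3).

Recomputing blankets after removing variables has been used to find multiple Markov boundaries [14] and in recursive global discovery [15]. Our treatment of a single blanket and our stopping criterion follow [6]. To our knowledge, layer-by-layer peeling and the degree-free analysis are new. Unlike [8–10], we assume causal sufficiency.

## 2 Backgrounds

Let $G$ be a causal DAG on a set $\mathcal V$ of $n$ variables, with skeleton $H$ and target $T$. We write $\mathbf{PC}_X$ for the neighbors of $X$, $\mathbf{MB}_X$ for its neighbors and spouses, and $\mathbf{MB}_X^+=\mathbf{MB}_X\cup\{X\}$. The set $N[\mathbf S]$ consists of $\mathbf S$ and its neighbors. Every node counts as its own ancestor. A path is *induced* if it has no chord. A node is *plain* if its parents are pairwise adjacent, that is, if it is not the collider of a V-structure.

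Throughout we make the assumptions of [7]: the causal Markov condition, faithfulness, sufficiency, no selection bias, and correct independence tests. A *test* $X\perp\!\!\!\perp Y\mid\mathbf Z$ between two single variables therefore reports d-separation in $G$.

By Meek's theorem [2], the CPDAG is obtained by orienting the V-structures and then repeatedly turning $X-Y$ into $X\to Y$ whenever one of the following holds:

1. $U\to X$ for some $U$ not adjacent to $Y$.
2. $X\to A\to Y$ for some $A$.
3. $X-A\to Y$ and $X-B\to Y$ for some nonadjacent $A,B$.

An algorithm is *sound and complete* if, for every DAG, it returns exactly the edges of the CPDAG at $T$. This is the form of the guarantee in [7, Theorem 3].

A *call* runs MB discovery on the data restricted to a set $\mathbf W\ni X$:
$$\mathrm{FindMB}(X,\mathbf W)=\{Y\in\mathbf W\setminus\{X\}: X\not\perp\!\!\!\perp Y\mid \mathbf W\setminus\{X,Y\}\}.$$
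Total conditioning [4] performs a call with fewer than $n$ tests, and $\mathrm{FindMB}(X,\mathcal V)=\mathbf{MB}_X$. Like [7], we count both calls and tests. Calls are the only way in which our algorithm meets new variables. Our test counts include every test, inside or outside a call.

In the *random order model*, $H$ and $T$ are arbitrary and fixed. The nodes are ordered uniformly at random, and each edge points from its earlier end to its later end. The algorithm knows neither $H$ nor the order. We write $\Delta$ for the maximum degree of $H$, and $b$ for the largest number of other nodes within two edges of a node. Thus $b$ is the largest blanket size over all orders, and $\Delta\le b\le\Delta^2$.

## 3 Local Causal Discovery by Peeling Markov Blankets

PMB maintains a set $\mathbf R$ of retrieved variables, a set of *examined* nodes, and a partially directed graph $P$, initially without edges. An *open path* starts at $T$, uses only undirected edges of $P$, and has only examined nodes before its last node. Let $\mathbf K$ be the set of ends of open paths, including $T$. For $Y\in\mathbf K$, let $\operatorname{dist}(Y)$ be the length of a shortest open path to $Y$.

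PMB has three steps: 1) examine the target, 2) hide the unresolved region and recompute the target's blanket, and 3) once a direct cause is known, finish with two more calls.

---
**Algorithm 1** Peeled Markov Blanket Discovery

{Step 1: round 1}

1. $\mathbf R\leftarrow\{T\}\cup\mathrm{FindMB}(T,\mathcal V)$; Examine($T$); close $P$; compute $\mathbf K$.

{Step 2: rounds $2,3,\dots$}

2. **while** $\mathbf K$ has an unexamined node and $P$ has no arrow into $T$:
   - $\mathbf R\leftarrow\mathbf R\cup\mathrm{FindMB}(T,(\mathcal V\setminus\mathbf K)\cup\{T\})$.
   - Examine every unexamined node of $\mathbf K$; close $P$; recompute $\mathbf K$.

{Step 3}

3. **if** $\mathbf K$ has an unexamined node, choose an arrow $U\to T$ of $P$:
   - $\mathbf R\leftarrow\mathbf R\cup\mathrm{FindMB}(U,\mathcal V)$; Examine($U$).
   - $\mathbf R\leftarrow\mathbf R\cup\mathrm{FindMB}(U,\mathcal V\setminus\mathbf{PC}_U)$; examine every node of $\mathbf{PC}_U$; close $P$.
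4. **Return** the edges of $P$ at $T$.

---
**Algorithm 2** Examine($X$)

1. $\mathbf B\leftarrow\{X\}\cup\{Y\in\mathbf R\setminus\{X\}: X\not\perp\!\!\!\perp Y\mid\mathbf R\setminus\{X,Y\}\}$.
2. Run all tests within $\mathbf B$. A *separator* of two nodes is a subset of $\mathbf B$ that makes them independent.
3. For each $Y\in\mathbf B\setminus\{X\}$ with no separator from $X$, add $X-Y$ to $P$ unless the edge is present.
4. For each such $Y$ and each $W\in\mathbf B$ that has a separator from $X$: if $Y$ lies in no separator of $X,W$, and $Y,W$ have no separator, *record* $X\to Y\leftarrow W$ in $P$.

---

**Step 1: Examine a node and orient edges.** The following lemma is a version of the local results in [6].

**Lemma 1.** *If $\mathbf{MB}^+_X\subseteq\mathbf R$, then Examine($X$) finds exactly the edges at $X$ and the V-structures $X\to Y\leftarrow W$.*

*Proof.* In Line 1, a node outside $\mathbf{MB}_X$ is tested given a superset of $\mathbf{MB}_X$, so it is independent of $X$. A node of $\mathbf{MB}_X$ is adjacent to $X$ or shares a conditioned child with it. Hence $\mathbf B=\mathbf{MB}_X^+$.

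Let $W\in\mathbf{MB}_X$ be nonadjacent to $X$. Let $\mathbf S$ consist of the nodes of $\mathbf{MB}_X\setminus\{W\}$ that are ancestors of $X$ or $W$. No common child of $X$ and $W$ is such an ancestor. So in the moral graph of the ancestors of $\{X,W\}$, all neighbors of $X$ lie in $\mathbf S$. By the moralization criterion [16], $\mathbf S$ is a separator. Adjacent nodes have no separator, so Line 3 is correct.

A V-structure $X\to Y\leftarrow W$ clearly passes Line 4. Conversely, if $Y,W$ pass, then $Y\notin\mathbf S$. So $Y$ is a child of $X$, and $W$ is not a descendant of $Y$. The parents of $Y$ lie in $\mathbf B$, and they would separate $Y$ from $W$ unless $W\to Y$. □

Thus a V-structure is recorded exactly when one of its two ends is examined. To *close* $P$, repeatedly turn $X-Y$ into $X\to Y$ when one of these rules applies:

- **R1.** $P$ has $U\to X$, the nodes $U,Y$ are nonadjacent, and one of them is examined.
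- **R2.** $P$ has $X\to A\to Y$.
- **R3.** $A\to Y\leftarrow B$ is recorded, $X$ is adjacent to $A$ and $B$ in $P$, and $A\to X\leftarrow B$ is not recorded.

In R1, $U\to X\leftarrow Y$ is not a V-structure, since it would be recorded. In R3, likewise, every equivalent DAG has $X\to A$ or $X\to B$, so acyclicity forces $X\to Y$. Hence every arrow of $P$ is an arrow of the CPDAG. A property that Meek [2] proved for CPDAGs also survives with partial information.

**Lemma 2.** *If $P$ is closed and contains $U\to X-Y$ with $Y$ examined, then it contains $U\to Y$.*

*Proof.* We use induction on the moment at which $U\to X$ was oriented. By R1, $U$ is adjacent to $Y$, and by R2 this edge is not $Y\to U$. Suppose it is undirected. Each possible origin of $U\to X$ then contradicts closure.

- *A recorded $U\to X\leftarrow B$.* By R1, $B$ is adjacent to $Y$. Then R3 orients $Y\to X$.
- *R1, from $A\to U$.* Induction gives $A\to Y$. Then R1 orients $Y\to X$.
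- *R2, from $U\to A\to X$.* Induction gives $A\to Y$. Then R2 orients $U\to Y$.
- *R3, from $A\to X\leftarrow B$.* Induction gives $A\to Y\leftarrow B$, which is recorded because $A$ or $B$ is examined. Then R3 orients $U\to Y$. □

**Step 2: Peel the unresolved region.** One call can retrieve the blankets of arbitrarily many nodes.

**Lemma 3.** *Let $S$ be examined and $\mathbf D\subseteq\mathcal V\setminus\{S\}$. Suppose each $Y\in\mathbf D$ ends a collider-free path that starts at $S$, stays in $\mathbf D\cup\{S\}$, and has only examined nodes before $Y$. After $\mathrm{FindMB}(S,\mathcal V\setminus\mathbf D)$ is added to $\mathbf R$, we have $\mathbf{MB}^+_Y\subseteq\mathbf R$ for all $Y\in\mathbf D$. The call returns only nodes within two edges of $\mathbf D\cup\{S\}$.*

*Proof.* The set $\mathbf R$ already contains the examined nodes and their blankets, and hence $\mathbf D\cup\{S\}$. Fix $Y\in\mathbf D$ with its path $q$, and let $W\in\mathbf{MB}_Y$ lie outside $\mathbf D\cup\{S\}$. The call tests $S$ against $W$ given all other nodes outside $\mathbf D$.

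If $W$ is a parent of $Y$ and the last edge of $q$ points into $Y$, then $W$ is in the blanket of the examined node before $Y$. For any other neighbor $W$, appending $W$ to $q$ creates no collider and gives an active path. So $\mathbf R$ now contains all neighbors of $\mathbf D\cup\{S\}$.

Next let $Y\to C\leftarrow W$. If $C\in\mathbf D\cup\{S\}$, then $W$ is such a neighbor. Otherwise appending $C,W$ to $q$ gives a path whose only collider is conditioned on, so it is active.

Finally, consider an active path after its last node in $\mathbf D\cup\{S\}$. All further interior nodes are conditioned on, so they are colliders. Two colliders cannot be consecutive, which proves the last claim. □

**Lemma 4.** *Suppose $P$ has no arrow into $T$ after round $r$. Then the following hold.*

*(a) No arrow of $P$ points into $\mathbf K$. So an examined $Y\in\mathbf K$ has undirected edges to all its parents and to all its neighbors in $\mathbf K$.*

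*(b) Shortest open paths are induced and collider-free.*

*(c) Every path of $H$ from $T$ with at most $r-1$ edges, none of them oriented in $P$, consists of examined nodes. Nodes with $\operatorname{dist}\le r-2$ are plain. Unexamined nodes of $\mathbf K$ have $\operatorname{dist}=r$.*

*(d) Suppose $\operatorname{dist}(Y)\le r-2$ and a shortest open path to $Y$ is not directed toward $T$ in $G$. Then $Y$ has a parent, and all its parents have $\operatorname{dist}\le\operatorname{dist}(Y)$.*

*Proof.* (a) Lemma 2 would carry such an arrow back along an open path to $T$. An edge from a parent of $Y$ can only be oriented into $Y$, so the second sentence follows.

(b) A chord has an examined end, so by (a) it is undirected and shortens the path. A collider on the induced path would be recorded, contrary to (a).

(c) Write the path as $T=v_0,v_1,\dots$. If $v_0,\dots,v_{i-1}$ are examined by round $i$, then the path to $v_i$ is open at that point, so $v_i$ is examined by round $i+1$. This proves the first claim. Together with (a), it shows that the parents of a node with $\operatorname{dist}\le r-2$ are examined. Two nonadjacent parents would then give an arrow into $\mathbf K$.

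For the last claim, an unexamined $X\in\mathbf K$ has $\operatorname{dist}(X)\ge r$ by the first claim. Let $Y$ precede $X$ on an open path. By induction on $r$ and by (b), when $Y$ was examined it had a collider-free path $q$ from $T$ with at most $r-1$ edges. All nodes of $q$ are now examined. This path consists of two directed paths from a common node, one into $T$ and one into $Y$. Applying (a) from both ends toward that node shows that $q$ is still open. Hence $\operatorname{dist}(X)\le r$.

(d) By (b), the last edge of the path is $v\to Y$ in $G$. Since $Y$ is plain, every parent of $Y$ equals or is adjacent to $v$. Now apply (a). □

By Lemma 4(b), Lemma 3 applies with $S=T$ and $\mathbf D=\mathbf K\setminus\{T\}$. By induction over the rounds, every use of Examine in Step 2 therefore meets the hypothesis of Lemma 1.

**Step 3: Finish from a known direct cause.** Lemma 3 applies with $S=U$ and $\mathbf D=\mathbf{PC}_U$, using paths of one edge. Suppose the final $P$ contains $U\to X-Y$. By R1, $Y\in\mathbf{PC}_U$. So $Y$ is examined, and Lemma 2 gives $U\to Y$. Starting from $U\to T$, we conclude that the final $\mathbf K$ lies in $\mathbf{PC}_U$ and is fully examined.

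**Case Study.** Let $G$ be a complete binary tree directed away from its root $T$. No edge is ever oriented, so a method that makes one call per unresolved node makes $n$ calls. PMB examines one level per round and stops after $\log_2(n+1)$ calls. Now let two sibling leaves both point into their common neighbor, with all other edges pointing away from that neighbor. The same rounds take place. The last one records the V-structure, and R1 carries its arrows to $T$.

We define the radius $\rho$ as follows. If some ancestor of $T$ is not plain, $\rho$ is the length of a shortest directed path from such an ancestor to $T$. Otherwise, $\rho$ is the largest distance from $T$ within its undirected component of the CPDAG.

**Theorem 1.** *Soundness and Completeness of PMB. For every DAG and every target, PMB returns exactly the edges of the CPDAG at the target, using at most $\rho+4$ calls.*

*Proof.* Each round examines a new node, so PMB stops, and then $\mathbf K$ is fully examined. Hence $P$ contains all edges that meet $\mathbf K$, and an undirected one has both ends in $\mathbf K$.

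Suppose some such undirected edge is directed in the CPDAG. Let $X\to Y$ be the first one oriented in a run of Meek's procedure. It is in no V-structure, because $X$ is examined. The arrows used by the rule that orients it meet $\{X,Y\}$ and were oriented earlier, so they are arrows of $P$. For rules 1 and 2, this contradicts closure. For rule 3, Lemma 2 gives the V-structure $A\to X\leftarrow B$, although the rule requires these two edges to be undirected. So the output is correct.

To count calls, suppose round $r+1$ takes place with $r\ge2$, and apply Lemma 4 after round $r$. Every node with a directed path of at most $r-2$ edges to $T$ is plain. In the first case of the definition of $\rho$, there are therefore at most $\rho+2$ rounds, and Step 3 adds at most two calls.

In the second case, take the ancestors of $T$ together with the nodes of $\operatorname{dist}\le r-2$. This set is plain, and it is closed under taking parents by Lemma 4(d). No CPDAG arrow points into such a set, because each Meek rule orienting an edge into $Y$ needs an earlier arrow into $Y$ or into a parent of $Y$. Thus a node with $\operatorname{dist}=r-2$ lies in the undirected component of $T$. By Lemma 4(c), such a node exists and its distance in that component is $r-2$. So there are at most $\rho+3$ rounds. Step 3 is never run in this case, since no CPDAG arrow points into $T$. □

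### 3.1 Complexity

**Theorem 2.** *Constant Expected Cost on Every Skeleton. Let $Q$ be the number of calls made by PMB in the random order model. For every skeleton, every target and every integer $k\ge1$,*
$$\Pr(Q>8k+7)\le 366\,k^2\,2^{-k}.$$
*In particular, $\mathbb E\,Q<160$. The expected total number of tests is $O(n+b^82^b)$, with an absolute implied constant.*

It matters here that $Q$ follows the radius of the unresolved region and not its size. On a clique, the region has $n$ nodes in every order. On a star centered at $T$, it has $n-1$ maximal cliques with probability $2/n$.

We first show that a long run forces a long path upstream of $T$, or a long path downstream from its ancestors. We then bound the probability of each.

Let $f(X)$ be the earliest parent of $X$. The *chain* is $f_0=T$, $f_{i+1}=f(f_i)$, and it ends at a parentless node $f_\ell$. Iterating $f$ from any node gives an induced path, since a chord would supply an earlier parent. A *ladder of height $h$ over $\mathbf Z$* is a sequence of plain nodes $y_0,\dots,y_h$ with $y_{i-1}=f(y_i)$, $y_0\in\mathbf Z$ and $y_1,\dots,y_h\notin\mathbf Z$. Let $\mathcal M_j$ be the event that every node with a directed path of at most $j$ edges to $T$ is plain.

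**Lemma 5.** *Suppose $X$ is examined in round $r+1$, where $r\ge2$. Put $a=\min(\ell,r-2)$ and $\mathbf Z=N[f_0,\dots,f_a]$. Then $\mathcal M_{r-2}$ holds, and some ladder over $\mathbf Z$ of height $h\ge r-3-a$ ends within two edges of $X$.*

*Proof.* Apply Lemma 4 after round $r$. Parts (a) and (c) give $\mathcal M_{r-2}$.

We claim that a node $w$ with a directed path of $j\le r-2$ edges to $T$ equals, or is a child of, some $f_i$ with $i\le j$. This is clear for $j=0$. For $j>0$, the next node on the path is plain and, by induction, equals or is a child of some $f_i$ with $i<j$. So $w\in N[f_i]$. If $w$ is a parent of the plain node $f_i$, then it equals or is a child of $f_{i+1}$. This proves the claim, so all such $w$ lie in $\mathbf Z$.

Start at the node two steps before $X$ on a shortest open path. It has $\operatorname{dist}=r-2$. While the current node is outside $\mathbf Z$, the claim shows that Lemma 4(d) applies. We can thus move to its earliest parent without increasing $\operatorname{dist}$. The visited nodes, in reverse, form a ladder. By Lemma 4(a), $r-2=\operatorname{dist}(y_h)\le\operatorname{dist}(y_0)+h\le a+1+h$. □

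**Lemma 6.** *$\Pr(\ell>3k\text{ and }\mathcal M_{3k})\le2^{-k}$.*

*Proof.* Reveal the nodes from last to first. At any stopping time the hidden nodes are uniformly ordered, and the parents of a newly revealed node are its hidden neighbors. A *stage* starts when some $f_i$ with a nonempty parent set $\mathbf S$ has just been revealed. We define success so that its conditional probability is at most $1/2$.

*Case $|\mathbf S|\ge2$.* Let $x=f_{i+1}$ and $y$ be the earliest and second earliest members of $\mathbf S$. The stage succeeds if $f_{i+3}$ exists and the following nodes are plain: $f_i$, $y$, and every parent of $y$ later than $x$. Success is known once $z=f_{i+2}$ is revealed, and the next stage starts there. We map successful orders of the hidden nodes injectively to failing ones.

- If $z$ is not adjacent to $y$, swap $x$ and $y$. The second member of $\mathbf S$ is now $x$, which has the nonadjacent parents $y,z$. So the new order fails. Swapping the first two members of $\mathbf S$ again undoes the map.
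- If $z$ is adjacent to $y$, swap $x$ and $z$. Now $x$ is still first in $\mathbf S$ but has no parent, so the new order fails. The second member $y$ remains plain, so the two images are disjoint.

To undo the second swap, we show that in the new order $z$ is the latest parent of $y$ that is adjacent to $x$ and has a parent earlier than $x$. The node $z$ qualifies through the old $f_{i+3}$. Suppose a later node $z'$ qualifies through a parent $w$. Then $w$ is not adjacent to $x$, since $x$ now has no parent. In the old order, $z'$ was therefore a parent of $y$, later than $x$, with nonadjacent parents $x,w$. This contradicts success.

*Case $|\mathbf S|=1$.* If $f_{i+1}$ has $d$ hidden neighbors, its number of parents is uniform on $\{0,\dots,d\}$. Reveal up to $f_{i+1}$. The stage fails if this number is 0 and succeeds if it is 1. Otherwise it continues as in the first case, from $f_{i+1}$. It always fails for $d=0$. For $d\ge1$, it succeeds with probability at most $\frac1{d+1}+\frac{d-1}{2(d+1)}=\frac12$.

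Each stage advances at most three places along the chain. On the event in the lemma, the first $k$ stages from $T$ all succeed. □

An *exit* of a path $\gamma$ is an induced path $(u,w,x)$ of $H$, disjoint from $\gamma$, with $u$ adjacent to a node of $\gamma$. Call $\gamma$ *$m$-wide* if it has $2m$ pairwise disjoint exits. This property depends only on the skeleton. The next lemma is a sprinkling argument.

**Lemma 7.** *Let $\mathcal W$ be the event that some $m$-wide path with at most $a$ edges is a directed path into $T$. For $0<\delta<1$,*
$$\Pr(\mathcal W\cap\mathcal M_{a+2})\le\eta:=(a+1)\delta+\exp(-m\delta^4/12).$$

*Proof.* Take a uniform order $\pi$ and mark each node independently with probability $\delta$. Form $\pi'$ by moving the marked nodes to the front, in a fresh uniform order. By symmetry, $\pi'$ is uniform.

Given $\pi\in\mathcal W$, fix a witnessing path $\gamma$ and pair up $2m$ disjoint exits. With probability at least $1-(a+1)\delta$, no node of $\gamma$ is marked, so $\gamma$ remains directed into $T$. In that case, consider a pair $(u,w,x)$, $(u',w',x')$ in which $u,w,x,u'$ are marked. Both $u$ and $u'$ are then parents of nodes of $\gamma$.

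- If $u,u'$ are nonadjacent, take a shortest path between them through $\gamma$. Its latest node lies on $\gamma$ and is not plain.
- If $u'$ is adjacent to $u$ but not to $w$, then $u$ is not plain whenever it follows $u'$ and $w$.
- If $u'$ is adjacent to both, then $w$ is a non-plain parent of $u'$ whenever $u,x$ precede $w$ and $w$ precedes $u'$.

Each pair has its four nodes marked and suitably ordered with probability at least $\delta^4/12$, independently of the other pairs. So, given $\pi\in\mathcal W$, we have $\pi'\in\mathcal W\setminus\mathcal M_{a+2}$ with probability at least $1-\eta$. Hence $\Pr(\mathcal W\setminus\mathcal M_{a+2})\ge(1-\eta)\Pr(\mathcal W)$, which gives the claim. □

For an induced path $x_0,\dots,x_h$ in a graph $F$, let $\mathbf D_i$ be the set of neighbors of $x_i$ in $F$ outside $N_F[x_0,\dots,x_{i-1}]$. Call the path *rising* if $x_i$ precedes all of $\mathbf D_i$ for every $i<h$.

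**Lemma 8.** *Fix an induced subgraph $F$ of $H$ and a node $x_0$ of $F$.*

*(a) The expected number of rising paths of length $h$ from $x_0$ is at most $(1+h\Delta)4^{-h}$.*

*(b) For $h\ge1$, such a path exists with probability at most $h2^{-h}$.*

*(c) $\Pr(\ell\ge a)\le(1+a\Delta)4^{-a}$.*

*Proof.* Put $d_i=|\mathbf D_i|$. The sets $\mathbf D_i$ are disjoint, and $x_{i+1}\in\mathbf D_i$. The rising conditions for $i<j$ hold exactly when each such $x_i$ is earliest in $\{x_i\}\cup\mathbf D_i\cup\dots\cup\mathbf D_{j-1}$. Write $s_i$ for the size of this set, and $s_j=1$. As in the hook length formula for trees, these events are independent. Their joint probability is
$$\prod_{i<j}\frac1{s_i}=\theta\prod_{i<j}\frac1{d_i},\qquad\theta=\prod_{i<j}\Big(1-\frac{s_{i+1}}{s_i}\Big)\le\min(1,\,4^{-j}s_0),\tag{1}$$
where we used $1-q\le1/(4q)$. The product $\prod_{i<j}1/d_i$ is the probability that a walk, stepping from $x_i$ to a uniform node of $\mathbf D_i$, follows $x_0,\dots,x_j$.

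(a) Sum (1) with $j=h$ over all paths, using $s_0\le1+h\Delta$.

(b) Cut each induced path of length $h$ at the first $x_i$ with $i<h$ and $d_i\ge2^h$, or at $x_{h-1}$ if there is none. No cut path is a proper prefix of another, so the walk probabilities of the distinct cut paths sum to at most 1. By (1) with $j=i+1$, the conditions along a cut path hold with its walk probability times $\theta/d_i$. This factor is at most $2^{-h}$ if $d_i\ge2^h$. Otherwise $j=h$ and $s_0\le h2^h$, so it is at most $h2^{-h}$.

(c) The chain starts with a given induced path $x_0,\dots,x_a$ of $H$ exactly when each $x_{i+1}$ is earliest in $N[x_0,\dots,x_i]$. These events are independent, and the sets have sizes $1+d_0+\dots+d_i$. The calculation for (a) applies with the sizes listed in reverse. □

**Lemma 9.** *Let $\gamma$ be an induced path from $T$ that is not $m$-wide, and let $\mathcal E_\gamma$ be the event that the whole chain equals $\gamma$. For $h\ge1$, consider the event that $\mathcal E_\gamma$ holds, all nodes of $\gamma$ are plain, and $\mathbf Z=N[\gamma]$ has a ladder of height at least $h+2$. Its probability is at most $6mh2^{-h}\Pr(\mathcal E_\gamma)$.*

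*Proof.* The union $\mathbf C$ of a maximal family of disjoint exits has fewer than $6m$ nodes and meets every exit. The first three nodes of the ladder form an exit. It therefore suffices to fix $z\in\mathbf C$ and bound by $h2^{-h}\Pr(\mathcal E_\gamma)$ the probability of the event with $z\in\{y_0,y_1,y_2\}$.

Generate the order by independent uniform times in $[0,1]$. The event $\mathcal E_\gamma$ depends only on times in $\mathbf Z$, and it is increasing in the times of $\mathbf Z\setminus\gamma$. For $i\ge1$, all parents of the plain node $y_i$ lie in $N[y_{i-1}]$. In each case below we define a graph $F$, an event $\mathcal I$ and a number $\mu$. Let $\mathcal A$ be the event that $F$ has a rising path of length $h$ from $z$.

*Case $z\in\mathbf Z$, so $z=y_0$.* Take the largest $i$ with $f_i$ adjacent to $z$. Then $f_i\to z$, because otherwise $z$ would be adjacent to $f_{i+1}$. Since $z$ is plain, all its parents lie in $\mathbf Z$. Let $F$ be induced by $(\mathcal V\setminus\mathbf Z)\cup\{z\}$. The ladder is rising in $F$, so $\mathcal A$ holds. Let $\mathcal I=\mathcal E_\gamma$, and let $\mu$ be the time of $z$. Then $\mathcal I$ is increasing in $\mu$ and $\mathcal A$ is decreasing in $\mu$.

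*Case $z\notin\mathbf Z$, so $z\in\{y_1,y_2\}$.* Fix a neighbor $p$ of $z$ and put $\mathcal I=\mathcal E_\gamma\cap\{f(z)=p\}$. Let $F$ be induced by $z$ and the nodes outside $\mathbf Z\cup N[p]$. Ladders are induced paths. So on $\mathcal I$, the part of the ladder from $z$ onward lies in $F$ and is rising, and $\mathcal A$ holds.

Let $\mu$ be the least time in $N_F[z]$. The event $\mathcal I$ depends on the times in $F$ only through $\mu$, and it is increasing in $\mu$. The event $\mathcal A$ requires $z$ to attain $\mu$, which has conditional probability $1/|N_F[z]|$. The neighbors of $z$ in $F$ then have independent uniform times in $[\mu,1]$. They belong to no $\mathbf D_i$ with $i\ge1$, so the remaining rising conditions are decreasing in their times. Hence $\Pr(\mathcal A\mid\mu)$ is nonincreasing.

In both cases, $\mathcal I$ and $\mathcal A$ are independent given $\mu$, and their conditional probabilities are monotone in opposite directions. Chebyshev's association inequality and Lemma 8(b) give
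$$\Pr(\mathcal I\cap\mathcal A)\le\Pr(\mathcal I)\Pr(\mathcal A)\le h2^{-h}\Pr(\mathcal I).$$
In the second case, sum over $p$. □

*Proof of Theorem 2.* **Calls.** If $Q>8k+7$, then round $r+1$ takes place for $r=8k+5$. By Lemma 5, $\mathcal M_{8k+3}$ holds. Put $m=12k\cdot16^k$. There are three possibilities.

- We have $\ell>3k$. By Lemma 6, this contributes at most $2^{-k}$.
- We have $\ell\le3k$ and the chain is $m$-wide. By Lemma 7 with $\delta=2^{-k}$, this contributes at most $(3k+1)2^{-k}+e^{-k}$.
- We have $\ell\le3k$ and the chain is not $m$-wide. Lemma 5 gives a ladder of height at least $5k+2$. By Lemma 9 with $h=5k$, summed over $\gamma$, this contributes at most $360k^22^{-k}$.

The total is at most $366k^22^{-k}$. Hence $\mathbb E\,Q\le143+8\sum_{k\ge17}366k^22^{-k}<160$.

**Tests.** The case $\Delta\le1$ is trivial, so let $\Delta\ge2$. The calls cost $O(n)$ tests in expectation.

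Condition on the first $a+1$ nodes of the chain, and put $\mathbf Z=N[f_0,\dots,f_a]$. This leaves the times outside $\mathbf Z$ independent and uniform. There are at most $(a+1)(\Delta+1)$ choices for the first node $y_0$ of a ladder and at most $\Delta$ for $y_1$. From $y_1$ onward, the ladder is rising in the graph induced by $y_1$ and the nodes outside $\mathbf Z\cup N[y_0]$. By Lemma 8(a) and (c), the expected number of ladders with parameters $a,h$ is
$$O\big((a+1)^2(h+1)\Delta^44^{-a-h}\big).$$
Sum over $a+h\ge r-3$ and multiply by $b+1\le\Delta^2+1$. By Lemma 5, round $r+1$ examines $O(\Delta^62^{-r})$ nodes in expectation. Rounds 1 and 2 and Step 3 examine $O(\Delta)$ nodes. Line 2 of Examine uses at most $b^22^b$ tests per node, so it costs $O(b^82^b)$ in expectation.

Line 1 of Examine uses fewer than $|\mathbf R|\le n$ tests per node. Put $r_0=\lceil7\log_2\Delta\rceil$. The rounds after $r_0$ examine $O(1/\Delta)$ nodes in expectation, which also bounds the probability that any such round occurs. These rounds, and a Step 3 that follows them, therefore cost $O(n)$ in expectation. In every other execution of Line 1, $\mathbf R$ lies within $r_0+4$ edges of $T$, by Lemma 3. Together these executions cost $O((\Delta+1)^{2r_0+8})=2^{O(\log^2\Delta)}=O(2^b)$ tests. □

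Theorem 2 also holds for any random skeleton that is independent of the order, including the model of [11]. By a union bound, with probability at least $1-1/n$, every target in the network needs only $O(\log n)$ calls.

## 4 Comparison with Other Algorithms

Our comparison is analytical, and we report no experiments. Call an algorithm *full-data* if it accesses the data only in two ways:

- calls $\mathrm{FindMB}(X,\mathcal V)$ for nodes $X$ of its choice;
- any number of tests among $T$, the queried nodes and the returned nodes.

CMB and MB-by-MB are full-data algorithms. Note that this class may perform all the tests in Examine without being charged a call. Let $H_c$ consist of a clique on $c$ nodes containing $T$, together with $n-c$ isolated nodes.

**Theorem 3.** *Lower Bounds. For every causal order, the following hold.*

*(a) On $H_{\lfloor n/2\rfloor}$ with $n\ge4$, every sound and complete full-data algorithm makes at least $\lfloor n/2\rfloor-1$ calls. PMB makes two.*

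*(b) On $H_{b+1}$ with $2\le b<n$, every sound and complete test-based algorithm makes at least $(n-b-1)/2+\binom b22^{b-2}$ tests.*

*Proof.* In the CPDAG, all clique edges are undirected.

(a) With fewer calls, some clique node $A\ne T$ and two isolated nodes $B,B'$ are never queried. Form another DAG by putting $A$ first in the clique and adding $B\to A\leftarrow B'$. Every queried blanket is unchanged. So is every permitted test, because two clique nodes are always dependent and every other permitted pair contains an isolated node. The algorithm thus gives the same output, although the new CPDAG has $A\to T$. PMB has examined the whole clique after round 2.

(b) Each isolated node $W$ must be an endpoint of some test. Otherwise, adding $T\to W$ changes no answer. This accounts for the first term.

For the second term we adapt the clique construction of [17, 18]. Choose clique nodes $A,B\ne T$ and a set $\mathbf S$ of other clique nodes with $T\notin\mathbf S$. Order the clique as $\mathbf S,A,B$, then the rest, and delete the edge between $A$ and $B$. This creates $A\to T\leftarrow B$. It changes only the tests of $A$ against $B$ whose conditioning set meets the clique exactly in $\mathbf S$. So each choice of $\{A,B\}$ and $\mathbf S$ needs its own test. □

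The two DAGs in (a) also have different marks at $T$ in their partial ancestral graphs. The same bound therefore applies to the blanket-based algorithms of [8, 10].

The results have limits. The constant 160 is not optimized, so $\rho+4$ is the more informative bound on small networks. A directed path still costs PMB $\Theta(n)$ calls. Hiding variables creates confounding, so the MB routine must be correct on marginal distributions, as total conditioning is. Finally, later rounds test dependence along longer paths, which may be weak in finite samples.

## 5 Conclusion

PMB identifies the same direct causes and effects as global methods on every causally sufficient network. Its number of blanket calls is governed by the radius of the unresolved region. Over a random causal order, that number is constant in expectation on every skeleton, whereas full-data algorithms can need a linear number. Its expected number of tests is optimal in the worst case over skeletons, up to a polynomial in $b$ multiplying $2^b$. It remains open whether a comparable bound holds with latent variables, and what the best constant in Theorem 2 is.
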